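# LOCALLY OPTIMAL MARKOV POLICIES IN LARGE MDPS COST exp(Θ̃(√(tT))) SIMULATOR CALLS WHEN Aᵗ ≥ T/t

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Policy Optimization by Local Improvement through Search (POLISH) replaces planning over a horizon $T$ with searches of length $t$, started along the current policy's own trajectories. We ask how much any method can save by settling for a policy that such searches cannot improve. We consider Markov policies in arbitrarily large stochastic MDPs with $A$ actions and total reward in $[0,1]$, and allow simulation both in training and at every decision. The goal is that exact $t$-step searches find at most $\epsilon$ improvement, summed over the segments. For $\epsilon\le 1/4$ and $A^t\ge T/t$, we prove that the minimax number of simulator calls is $\exp(\tilde\Theta(\min\{T,\sqrt{tT/\epsilon}\}))$. At constant accuracy, the exponent is thus the geometric mean of the local and global horizons. The lower bound holds for every planner of this kind. The upper bound, which needs no condition on $A^t$, improves one random segment at a time, so that searches nest only as deeply as the longest decreasing subsequence of the schedule. We also show that POLISH's simultaneous updates, run with exact search and a tabular policy, can take quadratically more rounds than this schedule.

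## 1 INTRODUCTION

Search is widely used to improve policies in reinforcement learning (Silver et al., 2017; Anthony et al., 2017), but searching to the end of an episode is expensive. In a large MDP, near-optimal planning takes a number of simulator calls exponential in the horizon (Kearns et al., 2002).

The paper *Policy Optimization by Local Improvement through Search* proposes a cheaper operation. Its algorithm, POLISH, cuts a rollout of length $T$ into segments of length $t$, searches from the start of each segment in parallel, and trains on the results. That paper analyzes a single update and reports large speedups over global planning. It does not determine the cost of carrying local improvement to completion.

The natural endpoint is a policy on whose trajectories the $t$-step searches find almost nothing. The classical lower bound does not apply to this goal. It hides a reward at one leaf of a tree, and for $t\ll T$ the uniform policy is already almost impossible to improve locally in that tree. One might therefore hope for a cost exponential only in $t$. On the other hand, every improvement changes the values used by earlier searches, so the cost might remain exponential in $T$.

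We show that the answer lies between these two. For Markov policies in arbitrarily large MDPs with total reward in $[0,1]$, we prove the following:

- **A lower bound for all planners.** If $\epsilon\le1/4$ and $A^t\ge T/t$, reducing the total local improvement to $\epsilon$ takes $A^{\Omega(\min\{T,\sqrt{tT/\epsilon}\})}$ calls, up to a factor of order $T$. Two actions suffice once $t\ge\log_2T$. The hard MDPs have stochastic transitions.
- **An algorithm that matches it** up to a logarithmic factor in the exponent. In the limit of many actions and many segments, the two exponents differ by a factor of at most two.
- **The need for many actions.** For $t=1$ and fixed $\epsilon$, the exponent $\sqrt T$ appears at about $\sqrt T$ actions, and provably not much earlier.
- **A slow example for POLISH.** At constant accuracy, exact tabular POLISH can need $\Omega(T/t)$ iterations. Our schedule has $O(\sqrt{T/t})$ parallel rounds.

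## 2 RELATED WORK

**Local Policy Search.** Conservative policy iteration (Kakade & Langford, 2002) stops when the average one-step advantage along the current policy's trajectories is small. Its guarantee uses a number of sequential updates quadratic in the inverse of that threshold. The number of parallel rounds in our schedule scales as the square root of the inverse. Scherrer & Geist (2013) identify this stopping condition with approximate local optimality. It is our criterion at $t=1$. Efroni et al. (2018) study multi-step greedy updates. Bertsekas (2021) and Li et al. (2026) study policy iteration restricted to visited states.

The closest lower bound is due to Chang et al. (2015, Theorem 4). They construct a policy class in which any algorithm that moves only by one-step deviations needs $\Omega(2^T)$ updates to reach a local optimum. Our bound counts simulator calls, allows every Markov policy, and places no restriction on the update rule.

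**Planning with a Simulator.** We use the sparse sampling procedure of Kearns et al. (2002), and their planning model with an added training phase. Their exponential lower bound corresponds to our case $t=T$. Later exponential bounds hold under linear realizability (Weisz et al., 2021; 2022) or in terms of an effective horizon (Laidlaw et al., 2023). All concern global optimality. For local optimality in this model, we know of no earlier superpolynomial lower bound for short segments and no earlier $\exp(o(T))$ upper bound.

**Proof Techniques.** Hiding a combination lock behind random state labels is a standard device (e.g., Jia et al., 2023). The random starting times in our construction adapt the restart distributions of Kakade & Langford. Our algorithm combines nested rollouts (Cazenave, 2009), random block updates (Nesterov, 2012), and a randomly selected iterate (Ghadimi & Lan, 2013). Using a random order to shorten a local recursion goes back to Nguyen & Onak (2008). The first-moment bound on monotone subsequences is due to Hammersley (1972).

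## 3 BACKGROUND & PRELIMINARIES

**Markov Decision Processes.** An MDP has finite disjoint layers $\mathcal S_0,\dots,\mathcal S_T$, an initial distribution on $\mathcal S_0$, and $A\ge2$ actions. Transitions go from one layer to the next. Rewards $r(s,a)$ are nonnegative and sum to at most $1$ along every feasible path from any state. For a possibly stochastic Markov policy $\pi$, we write $V_\pi$ and $Q_\pi$ for its value functions, $J(\pi)$ for its expected return, and $d_\pi^h$ for its state distribution at time $h$.

**Local Improvement.** Let $T=Kt$. Segment $k\in\{0,\dots,K-1\}$ consists of the times $kt,\dots,(k+1)t-1$. Let $U_{\pi,k}(s)$ be the best expected return from $s$ when one acts freely until segment $k$ ends and then follows $\pi$. The gain available in segment $k$ is

$$g_k(\pi)=\mathbb E_{s\sim d_\pi^{kt}}\big[U_{\pi,k}(s)-V_\pi(s)\big].$$

Equivalently, $g_k(\pi)$ is the largest increase in $J$ obtainable by changing $\pi$ on that segment alone. The *local gap* is

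$$G_t(\pi)=\sum_{k=0}^{K-1}g_k(\pi).$$

This is the total improvement that POLISH's searches would find along a rollout if they were exact and used $V_\pi$ at their leaves. At the two extremes,

$$G_T(\pi)=\max_{\pi'}J(\pi')-J(\pi),\qquad G_1(\pi)=\mathbb E_\pi\sum_{h<T}\big[\max_aQ_\pi(s_h,a)-V_\pi(s_h)\big].$$

**Planners.** A simulator call either samples an initial state or, given any pair $(s,a)$, returns its reward and a sampled next state. A planner with budget $q$ knows the layers and the parameters, and has two phases.

1. In training, it makes at most $q$ calls and stores an arbitrary record $M$.
2. At each decision, it receives $M$ and the current state, makes at most $q$ further calls with fresh randomness, and returns an action.

Only $M$ persists between decisions, so the planner implements a Markov policy $\pi_M$. This covers trained policy networks, online tree search started afresh at each state, and combinations of the two. Let $q^*$ be the least budget with which some planner achieves $\mathbb E[G_t(\pi_M)]\le\epsilon$ on every MDP with parameters $A$ and $T$, regardless of its number of states.

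Throughout, we assume $0<\epsilon\le K/4$ and write

$$N=A^t,\qquad R=\min\{K,\sqrt{K/\epsilon}\},\qquad\text{so that}\qquad tR=\min\{T,\sqrt{tT/\epsilon}\}.$$

The notation $\tilde\Theta$ hides factors logarithmic in $A$, $T$ and $1/\epsilon$.

## 4 THE RANDOM SEGMENT ALGORITHM

Section 4.1 gives the schedule of updates, and Section 4.2 gives the search used in each update.

### 4.1 MAIN ALGORITHM

We never tabulate a policy. An updated policy acts by running a search, whose rollouts call older policies, which run searches of their own. The cost is exponential in the depth of this nesting.

A search in segment $k$ consults the old policy only in segments after $k$. Hence update $i$ can call an older update $i'$ only if $k_{i'}>k_i$. Every chain of nested calls is therefore a strictly decreasing subsequence of the schedule. A random schedule of length $n$ is unlikely to have one much longer than $\sqrt n$.

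---

**Algorithm 1** Random Segment Improvement

1. Set $n=\lceil3K/\epsilon\rceil$, $\delta=1/n$ and $D=\min\{K,\lfloor e\sqrt n\rfloor\}$. Let $\pi_0$ be the uniform policy.
2. Draw segments $k_1,\dots,k_n$ independently and uniformly. Redraw the whole sequence until it has no strictly decreasing subsequence longer than $D$.
3. Define $\pi_i$ to equal $\mathrm{Search}(\pi_{i-1},k_i,\delta)$ on segment $k_i$ and $\pi_{i-1}$ elsewhere.
4. Draw $I$ uniformly from $\{0,\dots,n-1\}$. Store $I$ and the schedule, and act according to $\pi_I$.

---

### 4.2 SPARSE SAMPLING AS THE EXPERT POLICY

$\mathrm{Search}(\pi,k,\delta)$ is sparse sampling with width $w=\lceil2t^4\ln(2A)/\delta^2\rceil$. At time $(k+1)t$, let $\hat V(s)$ be the return of one rollout of $\pi$ from $s$. Inside the segment, sample $w$ successors $s'_1,\dots,s'_w$ for each action and compute, with independent recursive estimates,

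$$\hat Q(s,a)=r(s,a)+\frac1w\sum_{j=1}^w\hat V(s'_j),\qquad \hat V(s)=\max_a\hat Q(s,a).$$

At each decision in the segment, the policy builds a fresh tree and plays an action that maximizes $\hat Q$.

## 5 THEORETICAL ANALYSIS

We state the lower bound first, then the matching upper bound, and then examine the condition on the number of actions. All proofs are in Appendix A.

### 5.1 THE COST OF LOCAL TRAJECTORY IMPROVEMENT

**Theorem 1.** *For all positive integers $m,L$ with $mL\le K$,*

$$(T+1)(q^*+1)\ \ge\ \Big(1-\frac{\epsilon L}{m}\Big)\Big(\frac Nm\Big)^{L}.$$

The hard MDP has $L$ consecutive locks, each allowing $m$ attempts of one segment each. An episode begins at a uniformly random lock and is rewarded if it opens that lock and all later ones.

A cheap planner can solve the last few locks, but it cannot solve all $L$. Its value must therefore fall from $1$ to nearly $0$ as we move backward through the locks. Each lock receives at least a $1/L$ share of the episodes. A failure there is counted $m$ times in the local gap, because a search could have repaired any of the $m$ attempts. The gap is thus at least about $m/L$, and the constraint $mL\le K$ produces the square root.

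### 5.2 A MATCHING UPPER BOUND

**Theorem 2.** *On every MDP, Algorithm 1 achieves $\mathbb E[G_t(\pi_I)]\le\epsilon$. It makes no calls in training and at most*

$$\big(4T(Aw)^t\big)^{5R}=(ATn)^{O(tR)}$$

*calls per decision. Its updates can be arranged in at most $5R$ rounds, with each search depending only on updates from earlier rounds.*

**Corollary 1.** *Let $\mu=\lceil\sqrt{K\epsilon}\rceil$. If $N\ge\mu$, then*

$$q^*+1\ge\frac{(N/\mu)^{R/4}}{2(T+1)}.$$

*In particular, if $\epsilon\le1/4$ and $A^t\ge T/t$, then*

$$\frac{A^{tR/8}}{2(T+1)}-1\ \le\ q^*\ \le\ (AT/\epsilon)^{O(tR)}.$$

Under the last two conditions, $\log q^*=\tilde\Theta(\min\{T,\sqrt{tT/\epsilon}\})$ for large $T$. If also $A\ge T/\epsilon$, then $\log q^*=\Theta(tR\log A)$.

Two consequences stand out. At constant accuracy and $t\ll T$, local optimality is far cheaper than global optimality, but it is never polynomial in $T$. At accuracy $\epsilon\le t/T$, the exponent is already of order $T$, as it is for global planning.

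With many actions, the remaining uncertainty in the exponent is a factor of two.

**Corollary 2.** *Fix $t$ and $\epsilon$. As $K\to\infty$,*

$$(1-o(1))\sqrt{tT/\epsilon}\ \le\ \liminf_{A\to\infty}\log_Aq^*\ \le\ \limsup_{A\to\infty}\log_Aq^*\ \le\ (2+o(1))\sqrt{tT/\epsilon}.$$

### 5.3 THE NUMBER OF ACTIONS

The lower bound needs enough action sequences per segment that guessing rarely opens a lock. For $t=1$, this requirement is close to necessary.

**Theorem 3.** *Let $t=1$ and $T\ge2$, and fix $\epsilon\le1/4$. Then*

$$q^*\le\exp\Big(O_\epsilon\big((AT)^{1/3}\log^{4/3}(AT)\big)\Big).$$

Thus $q^*\le\exp(o(\sqrt T))$ when $A=o(\sqrt T/\log^4T)$, whereas Corollary 1 gives $q^*\ge\exp(\Omega(\sqrt T))$ when $A\ge2\sqrt T$.

## 6 AN EXAMPLE FOR SIMULTANEOUS UPDATES

POLISH updates all segments at once. To isolate the effect of that schedule, we remove every source of approximation. In each iteration, *exact tabular POLISH* searches from every segment start that the current policy $\pi$ can reach. It finds optimal behavior for the segment with leaf values $V_\pi$, keeping the current action whenever that action is optimal. It then overwrites the policy at the states this behavior visits and leaves the other states unchanged.

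**Proposition 1.** *For $K\ge2$, there are a two-action MDP with deterministic transitions and an initial policy from which exact tabular POLISH needs at least $\lfloor K/(2\max\{1,\epsilon\})\rfloor$ iterations to reach $G_t\le\epsilon$. The same holds if every iteration updates all states, visited or not.*

At constant $\epsilon$, simultaneous updates can therefore take $\Omega(K)$ rounds, compared with the $O(\sqrt K)$ rounds of Theorem 2. The proof is in Appendix B.

## 7 CONCLUSION AND FUTURE WORK

For Markov policies in large stochastic MDPs with $A^t\ge T/t$, local improvement at constant accuracy reduces the exponent of planning from $T$ to $\sqrt{tT}$, up to logarithms, and no planner can reduce it further. These results concern the improvement available to exact search. A search with a limited budget may stall sooner.

The Markov restriction is essential, because a policy with memory can imitate the trigger strategies of repeated games. Let $\sigma$ be a deterministic policy that plays the exact search against $\pi_0$ in every segment. Follow $\sigma$ until some action differs from it, and follow $\pi_0$ thereafter. A first deviation at a state $s$ in segment $k$ earns at most $U_{\pi_0,k}(s)$, and backward induction gives $U_{\pi_0,k}(s)\le V_\sigma(s)$. This policy has no local gap simply because it punishes deviations.

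Three questions remain open. We have no matching lower bound when $A^t$ is much smaller than $\sqrt{T/t}$. We do not know the minimax cost for deterministic transitions. Finally, we do not know the correct constant in Corollary 2.

## A PROOFS FROM SECTION 5

### Proof of Theorem 1

**The MDP.** Group the first $mL$ segments into blocks $1,\dots,L$ of $m$ segments each, and put $H=mLt\le T$. Each layer from $H$ onward has a single state and no reward.

Each layer $h<H$ has $5S$ state labels, where $S$ is a large integer. Independently in each layer, partition the labels uniformly at random into five classes of size $S$: *dormant*, *trying*, *waiting*, *passed* and *dead*. Give every state an independent uniformly random action, its *key*. The planner sees labels, but not classes or keys.

When action $a$ is played at a state in layer $h<H$, start with that state's class and apply the following rules in order. Changes within one rule are simultaneous, and a class that is not mentioned stays the same.

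1. If the class is trying and $a$ is not the key, it becomes waiting.
2. If this step ends a segment, trying becomes passed and waiting becomes trying.
3. If this step ends block $j$, passed becomes trying and trying becomes dead. If $j<L$, dormant becomes trying with probability $1/(L-j)$.

For $h<H-1$, the reward is zero and the next state is uniform in the resulting class of layer $h+1$. For $h=H-1$, the reward is $1$ if the resulting class is trying and $0$ otherwise.

The initial class is trying with probability $1/L$ and dormant otherwise, and the initial state is uniform within its class. Under any policy, an episode therefore first becomes trying at the start of block $j$ with probability $1/L$, for each $j$. It is rewarded exactly when block $j$ and every later block contain a segment in which all $t$ keys are played.

For a Markov policy $\pi$, let $v_j$ be the mean of $V_\pi$ over the trying states at the start of block $j$. Put $v_{L+1}=1$.

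**Lemma 1.** *For every realization of the MDP and every Markov policy $\pi$,*

$$G_t(\pi)\ge\frac mL(1-v_1).$$

*Proof.* Fix a block $j$. Let $p_i$ be the probability that $\pi$, started from a uniform trying state at the beginning of the block's $i$-th segment, misses a key in that segment.

After a miss, the next segment begins at a uniform trying state if $i<m$, and the return is zero if $i=m$. Without a miss, the expected return is $v_{j+1}$, whatever is played in the rest of the block. Since $\pi$ is Markov, its mean value over the trying states at the start of the $i$-th segment is

$$v_{j+1}(1-p_i\cdots p_m).$$

In particular, $v_j=v_{j+1}(1-p_1\cdots p_m)$.

From each of these states, playing the keys for one segment and then following $\pi$ earns $v_{j+1}$. Under $\pi$, the state at the start of the $i$-th segment is trying with probability at least $p_1\cdots p_{i-1}/L$, and conditional on its class it is uniform. All other states contribute nonnegatively to the gain. The gain of this segment is therefore at least

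$$\frac{p_1\cdots p_{i-1}}L\cdot v_{j+1}\,p_i\cdots p_m=\frac{v_{j+1}-v_j}L.$$

Sum over the $m$ segments of the block and then over $j$. ∎

**Lemma 2.** *For a planner with budget $q$, put $C=(T+1)(q+1)$ and assume $S\ge2C$. Averaging over the MDP and the training record, the policy $\pi_M$ satisfies*

$$\mathbb E[v_1]\le C(m/N)^L+4C^2/S.$$

*Proof.* Train the planner and then run one episode from a uniform trying state $s_0\in\mathcal S_0$. This episode is rewarded with probability $\mathbb E[v_1]$. Count its $T$ transitions as simulator calls too. The whole experiment then has fewer than $C$ calls. Hence there are at most $2C$ occasions on which a label is named in a call or generated by the environment.

*Step 1: removing collisions.* Consider the layers $h<H$. Expose a label's class and key, for the analysis only, when the label is first touched. Given everything exposed so far, the untouched labels are partitioned uniformly subject to the remaining class sizes, and their keys are independent and uniform.

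Define an ideal experiment with two changes.

- When the environment generates a state of a given class, it picks a uniform untouched label of that layer and gives it that class and a fresh key.
- When the planner names an untouched label, the label receives a uniform class and a fresh key.

In the real experiment, a generated state has been touched before with probability at most $2C/S$. Otherwise it is uniform among the untouched labels, by symmetry. A newly named label belongs to each class with probability at least $(S-2C)/(5S)$. Each occasion therefore differs from its ideal version by at most $2C/S$ in total variation. The two experiments can be coupled to agree except with probability $4C^2/S$.

*Step 2: the ideal experiment.* Every state generated by a transition now has a unique parent, so the touched states form a forest. Let $\mathcal T$ be the tree rooted at $s_0$. Labels are drawn independently of classes and keys. The keys in $\mathcal T$ thus affect the planner's observations only through the rewards of calls at layer $H-1$ of $\mathcal T$.

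Consider a null run, with the same randomness, in which these rewards are all reported as zero. In the null run, the shape of $\mathcal T$ and the actions queried in it are independent of its keys. A call at layer $H-1$ of $\mathcal T$ determines a path of $H$ distinct states from $s_0$, with one action at each. All $t$ keys of a given segment are played on this path with probability $1/N$. The true reward of the call is therefore $1$ with probability at most $(m/N)^L$.

By a union bound, except with probability $C(m/N)^L$, all these calls have true reward zero. In that case the ideal run coincides with the null run, and its episode is not rewarded. ∎

Now take a planner that achieves accuracy $\epsilon$ on every MDP with budget $q$. Lemmas 1 and 2 give

$$\epsilon\ge\frac mL\Big(1-C(m/N)^L-4C^2/S\Big).$$

Let $S\to\infty$ and rearrange. ∎

### Proof of Theorem 2

We begin with a version of the guarantee of Kearns et al. (2002).

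**Lemma 3.** *From every $s\in\mathcal S_{kt}$, following $\mathrm{Search}(\pi,k,\delta)$ during segment $k$ and $\pi$ afterward earns at least $U_{\pi,k}(s)-\delta$ in expectation.*

*Proof.* Write $U=U_{\pi,k}$, with $U=V_\pi$ at time $(k+1)t$, and let $Q(s,a)=r(s,a)+\mathbb E[U(s')]$. By induction, $\hat V(s)$ is at most the largest total reward of a feasible path from $s$. So $\hat Q(s,a)$ is an average of $w$ independent variables in $[0,1]$. Hoeffding's lemma and the sub-Gaussian maximal inequality give

$$\mathbb E\max_a\big|\hat Q(s,a)-\mathbb E\hat Q(s,a)\big|\le\eta:=\sqrt{\frac{\ln(2A)}{2w}}\le\frac{\delta}{2t^2}.$$

Let $e_j$ be the supremum of $\mathbb E\max_a|\hat Q(s,a)-Q(s,a)|$ over states with $j$ steps left in the segment. At such states $|\mathbb E\hat V-U|\le e_j$, and at the leaves $\hat V$ is unbiased. Hence $e_j\le e_{j-1}+\eta$ with $e_0=0$, which gives $e_j\le j\eta$.

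The chosen action $\hat a$ satisfies $\mathbb E[U(s)-Q(s,\hat a)]\le2e_j$. Summing along the segment bounds the loss by $t(t+1)\eta\le\delta$. ∎

**Accuracy.** First suppose that the schedule is never redrawn. Update $i$ changes neither the state distribution at the start of segment $k_i$ nor the policy after that segment. By Lemma 3,

$$J(\pi_i)-J(\pi_{i-1})\ge g_{k_i}(\pi_{i-1})-\delta.$$

The index $k_i$ is uniform and independent of $\pi_{i-1}$. Taking expectations, summing over $i$, and using $J\in[0,1]$, we obtain

$$\mathbb E[G_t(\pi_I)]\le\frac{K(1+n\delta)}n. \tag{1}$$

The expected number of strictly decreasing subsequences of length $\ell$ is

$$\binom n\ell\binom K\ell K^{-\ell}\le\frac{n^\ell}{(\ell!)^2}\le\frac1{2\pi\ell}\Big(\frac{e^2n}{\ell^2}\Big)^\ell.$$

This is below $1/6$ for $\ell=\lfloor e\sqrt n\rfloor+1$, and no such subsequence is longer than $K$. A schedule is therefore accepted with probability at least $5/6$. Since $G_t\ge0$, conditioning on acceptance gives

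$$\mathbb E[G_t(\pi_I)]\le\frac65\cdot\frac{2K}n\le\epsilon.$$

**Rounds.** Define the depth of update $i$ as the length of the longest strictly decreasing subsequence ending at position $i$. It is at most $D$. The rollouts of update $i$ use only $\pi_0$ and updates $i'<i$ with $k_{i'}>k_i$, all of which have smaller depth. Grouping the updates by depth gives at most $D$ rounds. Since $K/\epsilon\ge4$, we have $n\le3.25K/\epsilon$, and so $D\le5R$.

**Cost.** Let $c_d$ be the largest number of calls in one decision by an update of depth at most $d$, with $c_0=0$ for $\pi_0$. A search uses at most $2(Aw)^t$ calls to build its tree and at most $(Aw)^t$ rollouts. Each rollout costs at most $T(1+c_{d-1})$. Hence

$$1+c_d\le4T(Aw)^t(1+c_{d-1}),\qquad\text{and so}\qquad c_D\le\big(4T(Aw)^t\big)^D. \tag{2}$$

This proves the theorem. ∎

### Proof of Corollary 1

Take $L=\min\{K,\lfloor\frac12\sqrt{K/\epsilon}\rfloor\}$ and $m=\lceil2\epsilon L\rceil$. Then $L\ge1$, $L\ge R/4$, $m\le\mu$ and $\epsilon L/m\le1/2$. If $m=1$, then $mL\le K$. Otherwise $m\le4\epsilon L$, so again $mL\le4\epsilon L^2\le K$. Theorem 1 gives the first claim.

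If $\epsilon\le1/4$, then $\mu\le\lceil\sqrt K/2\rceil\le\sqrt K$. Thus $N\ge K$ implies $N/\mu\ge\sqrt N$, which gives the second lower bound. The upper bound is Theorem 2. ∎

### Proof of Corollary 2

For the lower bound, take $m=\lfloor\sqrt{K\epsilon}\rfloor+1$ and $L=\lfloor K/m\rfloor=(1-o(1))\sqrt{K/\epsilon}$. Then $\epsilon L<m$, and neither integer depends on $A$. Theorem 1 gives $\liminf_A\log_Aq^*\ge tL$.

For the upper bound, we use the theorem of Logan & Shepp (1977) and Vershik & Kerov (1977): the length of the longest decreasing subsequence of a uniform permutation of $n$ elements, divided by $\sqrt n$, converges in probability to $2$.

Fix $\zeta>0$ and run Algorithm 1 with $n=\lceil(1+\zeta)K/\epsilon\rceil$, $\delta=n^{-2}$ and $D=\lfloor(2+\zeta)\sqrt n\rfloor$. Breaking ties in the schedule at random produces a uniform permutation and preserves all strictly decreasing subsequences. The acceptance probability therefore tends to $1$ as $K\to\infty$. By (1), the expected gap is at most $\epsilon$ for all large $K$, uniformly in $A$.

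For fixed $K$ we have $w=O(\log A)$, so (2) gives $\limsup_A\log_Aq^*\le tD$. Since $\zeta$ is arbitrary, the claim follows. ∎

### Proof of Theorem 3

With few actions, we can update many time steps together by a small amount, as in conservative policy iteration. Set

$$B=\lceil C_\epsilon(AT\ln T)^{1/3}\rceil,\qquad \alpha=\frac7{\epsilon B},\qquad \lambda=6\ln T,\qquad p=\frac{e^{-140/\epsilon}}A.$$

If $B>T$, Theorem 2 already gives the claim. Otherwise, split the horizon into $B$ consecutive blocks, each of length at most $b=2T/B$. Choose $C_\epsilon$ large enough, depending only on $\epsilon$, that

$$\lambda\alpha\le1/4\qquad\text{and}\qquad4\lambda\alpha^2b\le p. \tag{3}$$

**The planner.** Start from the uniform policy and draw $n=B^2$ independent uniform blocks $k_1,\dots,k_n$. On block $k_i$, put

$$\pi_i=(1-\alpha)\pi_{i-1}+\alpha\sigma_i,$$

where $\sigma_i$ runs the one-step search against $\pi_{i-1}$ at each state, with $\delta=T^{-3}$. Elsewhere put $\pi_i=\pi_{i-1}$.

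Call a sequence *good* if it has no nonincreasing subsequence of length $\ell=10B$. The planner conditions on a good schedule and uses $\pi_I$, with $I$ uniform in $\{0,\dots,n-1\}$. A schedule fails to be good with probability at most

$$\binom n\ell\binom{B+\ell-1}\ell B^{-\ell}\le\Big(\frac{e^2n(B+\ell)}{\ell^2B}\Big)^\ell=\Big(\frac{11e^2}{100}\Big)^{10B}<\frac16.$$

Update $i$ calls only $\pi_0$ and updates $i'<i$ with $k_{i'}\ge k_i$. The argument for (2), with depth defined by nonincreasing subsequences, bounds the cost by $(4TAw)^{10B}$. This has the stated order.

**One update.** Write $\pi=\pi_{i-1}$, $\pi'=\pi_i$ and

$$Z=\sum_{h\in\text{block }k_i}\big[\max_aQ_\pi(s_h,a)-V_\pi(s_h)\big]\in[0,T].$$

The performance difference identity (Kakade & Langford, 2002) states that $J(\pi')-J(\pi)=\mathbb E_{\pi'}\sum_h[Q_\pi(s_h,a_h)-V_\pi(s_h)]$. With Lemma 3, it gives

$$J(\pi')-J(\pi)\ge\alpha\big(\mathbb E_{\pi'}Z-T^{-2}\big). \tag{4}$$

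Suppose that $k_1,\dots,k_{i-1}$ is good. Then each block has been updated fewer than $10B$ times, so $\pi$ gives every action probability at least $(1-\alpha)^{10B}/A\ge p$. The likelihood ratio of a trajectory under $\pi'$ relative to $\pi$ is

$$\Lambda=\prod_{h\in\text{block }k_i}(1+Y_h),\qquad Y_h=\alpha\Big(\frac{\sigma_i(a_h|s_h)}{\pi(a_h|s_h)}-1\Big)\ge-\alpha.$$

Under $\pi$ and given the past, $Y_h$ has mean zero and second moment at most $\alpha^2/p$.

By (3) and $\lambda\ge2$, we have $(1-\alpha)^{-\lambda-2}\le2$. Taylor's theorem then gives $(1+y)^{-\lambda}\le1-\lambda y+2\lambda^2y^2$ for all $y\ge-\alpha$. Hence

$$\mathbb E_\pi\Lambda^{-\lambda}\le\exp(2\lambda^2\alpha^2b/p)\le e^{\lambda/2}.$$

Markov's inequality yields $\mathbb P_\pi(\Lambda\le1/e)\le e^{-\lambda/2}=T^{-3}$. Therefore

$$\mathbb E_{\pi'}Z=\mathbb E_\pi[\Lambda Z]\ge e^{-1}\big(\mathbb E_\pi Z-T^{-2}\big). \tag{5}$$

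**Summing the updates.** Work with the unconditioned schedule. The average of $\mathbb E_\pi Z$ over $k_i$ is $G_1(\pi)/B$. Apply (4), using (5) when the prefix is good and $Z\ge0$ otherwise. Every prefix of a good schedule is good, and $n\le T^2$. Summing over the updates gives

$$1\ge\frac\alpha{eB}\sum_{i=0}^{n-1}\mathbb E\big[G_1(\pi_i)\,\mathbf 1\{\text{the schedule is good}\}\big]-2\alpha.$$

Since $2\alpha\le1$ and $n=B^2$,

$$\mathbb E[G_1(\pi_I)\mid\text{good}]\le\frac65\cdot\frac{2e}{\alpha B}=\frac{12e}{35}\,\epsilon\le\epsilon.$$

This proves the theorem. ∎

## B PROOF FROM SECTION 6

### Proof of Proposition 1

Let $L=\lfloor K/(2\max\{1,\epsilon\})\rfloor\ge1$. A state consists of the time and a counter in $\{0,\dots,L\}$. The initial counter is uniform in $\{1,\dots,L\}$. The actions are *wait* and *advance*. Advancing at the first step of a segment decreases a positive counter by one, and nothing else changes the counter. The final step pays $1$ if the counter is zero after it, and all other rewards are zero. The initial policy always waits.

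We claim that after $i\le L$ iterations:

1. the policy waits at every state with counter greater than $i$;
2. the state at the start of segment $k$ with counter $\ell\le i$ has value $1$ whenever $K-k\ge\ell$.

Both statements hold for $i=0$. Suppose that they hold for some $i<L$.

From a counter greater than $i+1$, every behavior within one segment leaves the counter above $i$ and so has value zero. The tie rule keeps the action wait at these states. States of value $1$ keep their actions, as do their successors under the policy, so they keep their value.

The trajectory with initial counter $i+1$ visits the start of every segment with that counter, and has value zero throughout. In segment $k$, advancing earns $1$ whenever $K-k\ge i+1$. The next iteration makes all these changes, whether it updates only visited states or all states. This proves the claim.

The same trajectory has probability $1/L$, and after $i<L$ iterations it offers a gain of $1$ in $K-i$ segments. At that point

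$$G_t\ge\frac{K-i}L>\frac K{2L}\ge\epsilon.$$

At least $L$ iterations are therefore needed. ∎
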